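# The Cost of Exact Samples from Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample analyses of sequential Monte Carlo (SMC) couple the particles to an independent sample from the target that exists only in the proof. We ask what it costs to compute such a sample using the resources available to SMC: draws from an initial distribution, bounded weights along a sequence of $S$ distributions, and Markov kernels with spectral gap $\rho$. For reversible kernels the worst-case cost is of order $S^2/\rho$ per sample, against nearly $S/\rho$ for approximate methods. Our lower bound applies separately to every sequence of distributions. It is attained up to constants for all nondegenerate temperature ladders, for product measures, and for spherical Gaussians. For non-reversible kernels a spectral gap is of no help: in the worst case every exact algorithm needs as many initial draws as rejection sampling, which can be exponential in $S$. Nearly quadratic cost returns if the kernels mix from every starting point.

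## 1 Introduction

Sequential Monte Carlo samplers [4, 5] approximate a target $\pi$ by moving particles through a sequence of distributions $\mu_0,\dots,\mu_S=\pi$. They need only draws from $\mu_0$, unnormalized ratios of successive densities, and a Markov kernel for each $\mu_s$. They use no other structure of the state space.

Marion, Mathews and Schmidler [1] bounded the complexity of these samplers by coupling the $N$ particles to variables $\bar X^1,\dots,\bar X^N$ that are independent with law exactly $\pi$. With enough particles, the coupling succeeds with good probability after $O(S\log(NS))$ mixing times per particle. The method was extended to $\chi^2$ conditions in [2], and by Le Fay, Chopin and Vihola [3] to waste-free SMC under a spectral gap. (As the restatement in [3, Theorem 2.2] makes explicit, the original coupling uses mixing from individual points, averaged over a warm start.) The variables $\bar X^n$ are a device of the proof, and the algorithm cannot tell whether the coupling has succeeded. We ask whether variables with their law can be computed from the same ingredients, and at what cost.

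Known exact samplers need more than these ingredients. Coupling from the past [8] needs detectable coalescence. The regenerative algorithms of [9, 10] have infinite expected running time. Perfect tempering [14] relies on bounds that hold uniformly over states. The closest earlier work is that of Lee, Doucet and Łatuszyński [11], who sample Feynman–Kac laws exactly in expected time $O(S^2)$ under regularity assumptions. They need a known minorization of the conditional SMC kernel from every starting path, which a spectral gap does not supply with a useful constant. On finite spaces, Göbel et al. [12], extending [13], turn approximate samplers into exact ones at little extra cost by occasionally computing the output distribution in exponential time. Exact sampling from a single unknown finite chain is studied in [15]. We know of no earlier lower bound for exact sampling along a sequence of distributions.

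In this paper we determine the cost in the access model of SMC. Our first result is a lower bound for every sequence of distributions. It shows that $n$ independent exact samples can require order $nS^2$ relaxation times, even when the kernels mix from every point and all normalizing constants are known. Our second result attains this order for reversible kernels, assuming only bounded weights and a spectral gap. Our third shows that reversibility cannot be dropped: without it, the optimal worst-case algorithm ignores the kernels and performs rejection sampling.

Several ideas come from elsewhere. The first lower bound has the form of a sequential Cramér–Rao inequality [22]. What makes it apply is an analytic continuation from kernels that mix to kernels that do not. The upper bound uses the $L^2$ contraction of Feynman–Kac operators [6, 7], the conditional SMC identity [16], and the splitting of independence samplers in [24]. It also re-roots a reversible tree-indexed chain [17, 19], in the spirit of the mass transport principle [18].

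Section 2 introduces notation and the model of computation, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Sections 6 and 7 show that they match for geometric mixtures, product measures and Gaussians. The Appendix treats non-reversible kernels that mix from every point.

## 2 Sequential Monte Carlo

### 2.1 Notation

A *path* consists of a probability measure $\mu_0$ on $\mathcal X$ and weights $w_1,\dots,w_S\ge0$. It defines constants $z_0=1,z_1,\dots,z_S\in(0,\infty)$ and probability measures
$$\mu_s(dx)=r_s(x)\,\mu_{s-1}(dx),\qquad r_s=\frac{z_{s-1}}{z_s}\,w_s .$$
Write $\pi=\mu_S$ and $z=z_S$. Let $\operatorname{Var}_s$ and $\|\cdot\|_s$ denote the variance and $L^2$ norm under $\mu_s$. An *instance* is a path together with $\mu_s$-invariant kernels $K_s$, $1\le s\le S$.

We use three measures of the size of a path:
$$V=\sum_{s=1}^S\operatorname{Var}_{s-1}(r_s),\qquad \Gamma=\sup_A\frac{\pi(A)}{\mu_0(A)},\qquad \Lambda^2=\sup_F\frac{(\pi(F)-\mu_0(F))^2}{\max_{0\le s\le S}\operatorname{Var}_s(F)} .$$
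Here $F$ ranges over functions that are square integrable under every $\mu_s$, and $0/0=0$. Since $\pi(F)-\mu_0(F)=\sum_s\operatorname{Cov}_{\mu_{s-1}}(r_s,F)$, Cauchy–Schwarz gives $\Lambda^2\le SV$.

### 2.2 The particle system

A *forward run* is the algorithm of [1]. Draw $X_0^1,\dots,X_0^N$ independently from $\mu_0$. For $s=1,\dots,S$, generate each $X_s^n$ independently by choosing a parent $X_{s-1}^m$ with probability proportional to $w_s(X_{s-1}^m)$ and applying $K_s^t$. The run returns $X_S^1$ and
$$\hat z=\prod_{s=1}^S\hat w_s,\qquad \hat w_s=\frac1N\sum_{n=1}^Nw_s(X_{s-1}^n).$$
If some $\hat w_s$ vanishes, the run stops with $\hat z=0$.

### 2.3 Generic samplers

A *generic sampler* is a randomized algorithm that keeps a list of states and may:

1. append a draw from $\mu_0$;
2. append a draw from $K_s(x,\cdot)$, for any $s$ and any listed $x$;
3. read $w_s(x)$, for any $s$ and any listed $x$.

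Its decisions depend only on the weights it has read, its own randomness, and its numerical parameters. It ends by selecting $n$ listed states. It is *exact* on an instance if it halts almost surely and these states have law $\pi^{\otimes n}$. SMC, particle MCMC, simulated and parallel tempering, and rejection sampling are all generic.

Let $D$ be the expected number of draws from $\mu_0$, let $T_s$ be the expected number of transitions of $K_s$, and put $T=\sum_sT_s$. The *work* is
$$\mathcal W=D+\rho T,$$
which counts initial draws and relaxation times.

An *extension* of a path is a path on a space $\mathcal X\times\mathcal E$ whose weights are still $w_s(x)$ and whose initial law has $\mathcal X$-marginal $\mu_0$. It adds a coordinate on which the weights do not depend, and leaves every $z_s$, as well as $V$ and $\Gamma$, unchanged.

## 3 Main results

We use the following assumptions in various combinations.

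**AS1.** $w_s\le W$ and $z_{s-1}/z_s\le Z$ for all $s$. We write $\gamma=WZ$.

**AS2.** $\|K_sf\|_s\le(1-\rho)\|f\|_s$ whenever $\mu_s(f)=0$.

**AS3.** Each $K_s$ is $\mu_s$-reversible.

**AS4.** $\sup_x\|K_s^t(x,\cdot)-\mu_s\|_{\rm TV}\le(1-\rho)^t$ for all $s$ and $t$.

AS1 and AS2 are the weight and spectral gap conditions of [1]. AS1 gives $r_s\le\gamma$, $V\le S(\gamma-1)$ and $\Gamma\le\gamma^S$. AS2 gives mixing from warm starts, and AS4 gives mixing from every point.

**Theorem 1.** *Fix a path and $\rho\in(0,1/2]$. Suppose a generic sampler with $n$ outputs is exact on every extension of the path whose kernels satisfy AS2–AS4. Let $D$ and $T_s$, assumed finite, be its costs on the path itself with kernels $K_s=(1-2\rho)I+2\rho\mu_s$. Then for every $F$ that is square integrable under all the $\mu_s$,*
$$D\operatorname{Var}_0(F)+2\rho\sum_{s=1}^ST_s\operatorname{Var}_s(F)\ \ge\ n\,\big(\pi(F)-\mu_0(F)\big)^2. \tag{1}$$
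*In particular, $\mathcal W\ge n\Lambda^2/2$.*

The sampler in Theorem 1 may be designed for the given path, and so may know every $z_s$. The sampler in the next theorem is given only $S,W,Z,\rho$ and $V$. An upper bound on $V$ may be used in its place.

**Theorem 2.** *There is a generic sampler with $n$ outputs that is exact on every instance satisfying AS1–AS3 and has*
$$\mathcal W\le C\,nS(1+V)\log(2\gamma),$$
*where $C$ is a universal constant.*

**Corollary 2.1.** *Let $S\ge2$, $\gamma\ge2$ and $\rho\le1/2$. The least worst-case work of a generic sampler that is exact under AS1–AS3 lies between $n\gamma S^2/32$ and $C'n\gamma S^2\log\gamma$, where $C'$ is universal.*

*Proof.* The upper bound is Theorem 2. For the lower bound take $\mathcal X=\{0,\dots,S\}$, $\mu_0(x\ge s)=\gamma^{-s}$ and $w_s=W\mathbf 1\{x\ge s\}$. Under $\mu_s$, the variable $x-s$ is a truncated geometric, with mean at most $1/(\gamma-1)\le1$ and variance at most $\gamma/(\gamma-1)^2\le4/\gamma$. Taking $F(x)=x$ gives $\Lambda^2\ge\gamma(S-1)^2/4\ge\gamma S^2/16$. ∎

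**Theorem 3.** *Fix a path and $\rho\in(0,1)$. Suppose a generic sampler is exact, with finite work, on every extension of the path whose kernels satisfy AS2. Then on one such instance $D\ge\Gamma$.*

Rejection sampling accepts $x\sim\mu_0$ with probability $\prod_s w_s(x)/W^S$. It uses at most $\gamma^S$ draws on average and no transitions. The path in the preceding proof has $\Gamma=\gamma^S$, so rejection sampling is exactly optimal in the worst case. The exponential cost disappears if warm-start mixing is strengthened to AS4.

**Proposition 4.** *Under AS1 and AS4 there is an exact generic sampler with $\mathcal W=O(n\gamma S^2\log(2\gamma S))$.*

For fixed $\gamma\ge2$ and $\rho\le1/2$, the results give the following picture.

| Assumptions besides AS1 | Worst-case work for one exact sample |
|---|---|
| Spectral gap and reversibility | $\Theta(S^2)$ |
| Mixing from every point | $\Omega(S^2)$ and $O(S^2\log S)$ |
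| Spectral gap alone | $\gamma^S$ |

## 4 Lower bounds

Both proofs add a coordinate that the sampler cannot see. Producing the correct law for this coordinate constrains the genealogy of the output.

### 4.1 A hidden spin

It suffices to prove (1) for bounded $F$, since $D$ and $T_s$ do not depend on $F$ and truncations converge in $L^2$. After centering and scaling, assume $\mu_0(F)=0$ and $|F|\le1$. For $|\theta|\le1/4$ define an extension on $\mathcal X\times\{-1,1\}$ by
$$\mu_s^\theta(dx,\sigma)=\tfrac12\big(1+\theta\sigma F(x)\big)\mu_s(dx).$$
For $\delta\in[0,1/2]$, let the kernel at level $s$ act as follows:

- With probability $1-2\rho$ it does nothing.
- With probability $2\rho\delta$ it *keeps* $\sigma$ and redraws $x$ from $\mu_s^\theta(\cdot\mid\sigma)$.
- With probability $2\rho(1-\delta)$ it *refreshes*, drawing $(x,\sigma)$ from $\mu_s^\theta$.

This kernel is a mixture of orthogonal projections in $L^2(\mu_s^\theta)$, and it refreshes with probability at least $\rho$. It therefore satisfies AS2–AS4.

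A run of the sampler builds a forest. Each initial draw creates a root. Each transition of the second or third kind creates a child of the node to which it was applied, and a transition of the first kind returns the same node. A node $v$ has a state $(x_v,\sigma_v)$ and a level $s(v)$, which is $0$ for roots and is otherwise the index of the kernel used. Put
$$\xi_v=F(x_v)-\mu_{s(v)}(F),\qquad U(\mathcal T)=\sum_{v\in\mathcal T}\xi_v\quad\text{for each tree }\mathcal T .$$

Let $\mathcal H$ consist of the sampler's own randomness and operations, the forest, the positions $x_v$ and the output nodes. When $\theta=0$, each new position is drawn from $\mu_{s(v)}$ whether or not the spin is kept. The law of $\mathcal H$ is then the same for all $\delta$, and the costs are $D$ and $T_s$. Given $\mathcal H$, edges are kept independently with probability $\delta$, and the clusters of kept edges carry independent fair spins. Below, $\mathrm E$ refers to $\theta=0$.

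**Lemma 5.** *If $o$ is an output node and $\mathcal T_o$ is its tree, then $\mathrm E\,U(\mathcal T_o)=\pi(F)$.*

*Proof.* Fix $\delta$ and let $\tau$ be the number of nodes, so that $\mathrm E\tau\le D+T<\infty$. The sampler halts almost surely for every $\theta$. Hence the law of the entire run, including spins and kinds of transition, has a density $L_\theta$ with respect to its law at $\theta=0$. This density is a product over nodes, with factor
$$1+\theta\sigma_vF(x_v)\quad\text{for a root or refreshed node},\qquad \frac{1+\theta\sigma_vF(x_v)}{1+\theta\sigma_v\mu_{s(v)}(F)}\quad\text{for a kept node}.$$
Since $\mu_0(F)=0$, its derivative at $\theta=0$ is
$$\dot L=\sum_v\sigma_v\xi_v+\sum_{v\text{ refreshed}}\sigma_v\,\mu_{s(v)}(F).$$

We first check that this derivative holds in $L^1$. Each factor has conditional mean one, is at least $1/2$, and is within $8|\theta|/3$ of one. The inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ gives $\mathrm E\log L_\theta\ge-8\theta^2\mathrm E\tau$. Therefore
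$$\mathrm E(\sqrt{L_\theta}-1)^2=2-2\mathrm E\sqrt{L_\theta}\le-\mathrm E\log L_\theta\le8\theta^2\mathrm E\tau .$$
So $R_\theta=(\sqrt{L_\theta}-1)/\theta$ is bounded in $L^2$. It converges almost surely, and hence in $L^1$, to $\dot L/2$. It follows that $(L_\theta-1)/\theta=2R_\theta+\theta R_\theta^2\to\dot L$ in $L^1$.

Exactness says that $\mathrm E[\sigma_oL_\theta]=\theta\pi(F)$ for all $\theta$, so $\mathrm E[\sigma_o\dot L]=\pi(F)$. Now average over spins and kept edges, writing $d$ for distance in the forest. A node $v\in\mathcal T_o$ lies in the cluster of $o$ with probability $\delta^{d(v,o)}$. A refreshed node in that cluster must belong to $\mathcal A$, the set of non-root ancestors of $o$, where a node counts as its own ancestor. Thus
$$\pi(F)=\mathrm E\Big[\sum_{v\in\mathcal T_o}\xi_v\,\delta^{d(v,o)}+(1-\delta)\sum_{v\in\mathcal A}\mu_{s(v)}(F)\,\delta^{d(v,o)}\Big].\tag{2}$$

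The expectation is over $\mathcal H$, whose law does not depend on $\delta$. The right side is therefore a power series in $\delta$, and its coefficients have absolute sum at most $4\mathrm E\tau$. It is constant on $[0,1/2]$, so all its coefficients of positive degree vanish, and (2) also holds at $\delta=1$. This is the claim. ∎

At $\delta=1$ the kernels never change the spin. So a sampler that is exact for rapidly mixing kernels must also, to first order, give the right mass to two modes between which the kernels never move.

*Proof of Theorem 1.* Take $\theta=0$ and $\delta=1/2$. Two outputs $o,o'$ have independent fair spins, so
$$0=\mathrm E[\sigma_o\sigma_{o'}]=\mathrm E\big[2^{-d(o,o')};\ \mathcal T_o=\mathcal T_{o'}\big].$$
The $n$ outputs therefore lie in distinct trees almost surely. By Lemma 5 and Jensen's inequality,
$$n\,\pi(F)^2\le\mathrm E\sum_{\mathcal T}U(\mathcal T)^2 .$$

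The level of a new node and the tree it joins are determined before its position is drawn. Given this information, $\xi_v$ has mean zero and variance $\operatorname{Var}_{s(v)}(F)$. Hence $\sum_{\mathcal T}U(\mathcal T)^2-\sum_v\operatorname{Var}_{s(v)}(F)$ is a martingale as nodes are added. Fatou's lemma gives
$$\mathrm E\sum_{\mathcal T}U(\mathcal T)^2\le\mathrm E\sum_v\operatorname{Var}_{s(v)}(F)=D\operatorname{Var}_0(F)+2\rho\sum_sT_s\operatorname{Var}_s(F).\qquad∎$$

### 4.2 A hidden clock

For Theorem 3 we again use kernels that wait and then draw from $\mu_s$. The waiting time is now drawn in advance and stored in the state.

*Proof of Theorem 3.* Let $a=(1-\rho)^2/7$ and $p_j=(1-a)a^j$ for $j\ge0$. Fix an integer $L\ge1$. States are triples $(x,j,\sigma)$, with a clock $j\ge0$ and a tag $\sigma\in\{0,1\}$. The kernel $K_s$ acts as follows:

- If $j\ge1$, it keeps $x$, lowers $j$ by one, and multiplies $\sigma$ by an independent Bernoulli$(a)$ variable.
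- If $j=0$, it *renews*, drawing $x\sim\mu_s$ and $j\sim p$ independently. The new tag is a fair bit if $j=L$, and is $0$ otherwise.

Let $\kappa$ be the law of $(j,\sigma)$ with $j$-marginal $p$ and
$$\kappa(j,1)=\tfrac12p_0p_L\,a^{L-j}\,\mathbf 1\{j\le L\}.$$
Note that $\kappa(j,1)\le p_j/2$. We have $p_j=p_{j+1}+p_0p_j$, $\kappa(L,1)=p_0p_L/2$, and $\kappa(j,1)=a\kappa(j+1,1)$ for $j<L$. These identities show that $\mu_s\otimes\kappa$ is invariant.

To check AS2, let $f$ have mean zero and put $u=\mathbf 1\{j\ge1\}K_sf$. For $j\ge1$,
$$|u(x,j,\sigma)|\le|f(x,j-1,0)|+a\sigma|f(x,j-1,1)|.$$
Since $p_j\le2a\,\kappa(j-1,0)$ and $a^2\kappa(j,1)\le a\,\kappa(j-1,1)$, we get $\|u\|\le(\sqrt2+1)\sqrt a\,\|f\|$. On $\{j=0\}$, $K_sf$ equals a constant $c$. As $K_sf$ has mean zero and $\{j\ge1\}$ has probability $a$, we have $(1-a)|c|\le\sqrt a\,\|u\|$. Hence
$$\|K_sf\|^2=\|u\|^2+(1-a)c^2\le\frac{\|u\|^2}{1-a}\le7a\|f\|^2=(1-\rho)^2\|f\|^2 .$$

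Tags never affect positions or clocks, so $D$ and $T$ do not depend on $L$. Let $(x_o,j_o,\sigma_o)$ be an output. Trace its ancestry back to the latest renewal or initial draw, which we call its source. The source has position $x_o$ and some clock value $J\ge j_o$. Given everything except the tags,
$$a^{j_o-L}\Pr(\sigma_o=1)=\begin{cases}\frac12\mathbf 1\{J=L\}&\text{if the source is a renewal},\\[2pt] \dfrac{p_0p_L}{2p_J}\mathbf 1\{J\le L\}&\text{if the source is an initial draw}.\end{cases}$$

Fix a measurable $A\subset\mathcal X$. The probability that some renewal draws the clock value $L$ is at most $Tp_L$. By Wald's identity, the expected sum of $\mathbf 1\{x\in A,\ j\le L\}/p_j$ over all initial draws is $D\mu_0(A)(L+1)$. Using exactness for the equality below,
$$\tfrac12p_0p_L(L+1)\,\pi(A)=\mathrm E\big[\mathbf 1_A(x_o)\,\sigma_o\,a^{j_o-L}\big]\le\tfrac12Tp_L+\tfrac12p_0p_L(L+1)\,D\mu_0(A).$$
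Divide by $p_0p_L(L+1)/2$ and let $L\to\infty$. This gives $\pi(A)\le D\mu_0(A)$ for every $A$. ∎

## 5 Upper bound

The proof of Theorem 2 has three parts:

1. Order $1+V$ particles estimate $z$ within a constant factor.
2. Forward and backward runs then give exact draws from a known tilt of $\pi$, in the sense that we can flip a coin whose probability is the tilt.
3. A branching chain removes the tilt.

Throughout this section $t=\lceil\rho^{-1}\log(2\sqrt\gamma)\rceil$.

### 5.1 The normalizing constant

**Lemma 6.** *Assume AS1 and AS2. Then $\mathrm E[\hat zf(X_S^1)]=z\pi(f)$ for bounded $f$, and for $0<\epsilon\le1/2$,*
$$\Pr\big(|\hat z/z-1|>\epsilon\big)\le\frac{24V}{N\epsilon^2}.$$

*Proof.* Let $Q_sf=r_sK_s^tf$, so that $\mu_{s-1}(Q_sf)=\mu_s(f)$. If $\mu_s(f)=0$, then
$$\|Q_sf\|_{s-1}^2\le\gamma\|K_s^tf\|_s^2\le\tfrac14\|f\|_s^2.\tag{3}$$

Let $\eta_s$ be the empirical measure of $X_s^{1:N}$. Put $Y_s=\prod_{j=1}^s\eta_{j-1}(r_j)$, so that $Y_0=1$ and $Y_S=\hat z/z$. If the run stops early, all later terms containing $Y_s$ are zero. Given the history before step $s$, the value $Y_s$ is known and the particles $X_s^n$ are independent with a common law $\Phi_s$. Here $\Phi_0=\mu_0$ and $Y_s\Phi_s(f)=Y_{s-1}\eta_{s-1}(Q_sf)$.

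With $\Delta_s(f)=Y_s(\eta_s-\Phi_s)(f)$, iteration gives
$$Y_s\eta_s(f)=\mu_s(f)+\sum_{j=0}^s\Delta_j(Q_{j+1}\cdots Q_sf).\tag{4}$$
The $\Delta_j$ are martingale differences, so $\mathrm E[Y_s\Phi_s(f)]=\mathrm E[Y_s\eta_s(f)]=\mu_s(f)$. This proves the first claim.

For $j+k<S$ put $f_{j,k}=Q_{j+1}\cdots Q_{j+k}(r_{j+k+1}-1)$. By (3), $\sum_j\|f_{j,k}\|_j^2\le4^{-k}V$. Since $Y_{s+1}-Y_s=Y_s\eta_s(r_{s+1}-1)$, equation (4) gives
$$Y_s-1=\sum_{k=0}^{s-1}\ \sum_{j=0}^{s-1-k}\Delta_j(f_{j,k}).\tag{5}$$

Let $\tilde\Delta_j=\mathbf 1\{Y_j\le3/2\}\Delta_j$. These are also martingale differences, and
$$\mathrm E\,\tilde\Delta_j(f)^2\le\frac3{2N}\mathrm E[Y_j\Phi_j(f^2)]=\frac3{2N}\|f\|_j^2 .$$
Put $R=\sum_k\max_i\big|\sum_{j\le i}\tilde\Delta_j(f_{j,k})\big|$. Doob's inequality for each $k$, followed by the triangle inequality, gives
$$(\mathrm ER^2)^{1/2}\le\sum_{k\ge0}2^{1-k}\sqrt{\frac{3V}{2N}}=\sqrt{\frac{24V}N}.$$
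If $s$ is the first index with $|Y_s-1|>\epsilon$, then every $\Delta_j$ in (5) equals $\tilde\Delta_j$, so $R>\epsilon$. Markov's inequality finishes the proof. ∎

Lemma 6 does not use reversibility. It shows that the law of $X_S^1$ is within $\mathrm E(1-\hat z/z)_+\le\epsilon+24V/(N\epsilon^2)$ of $\pi$ in total variation. Under AS1, approximate sampling therefore has polynomial cost in the setting of Theorem 3.

From now on take $N=1+\lceil192V\rceil$, so that
$$\Pr(z/2\le\hat z\le3z/2)\ge1/2.\tag{6}$$

### 5.2 Backward runs

A *backward run from $x$* sets $x_S=x$ and draws $x_{s-1}\sim K_s^t(x_s,\cdot)$ for $s=S,\dots,1$. It then runs the particle system with $X_s^1$ fixed at $x_s$ for every $s$. The other $N-1$ particles are generated as usual, choosing parents among all $N$. The run returns $\hat z=\prod_s\hat w_s$, and we write $\mathrm E_x^{\leftarrow}$ for its expectation.

The following is the identity of Andrieu, Doucet and Holenstein [16], specialized to reversible kernels.

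**Lemma 7.** *Assume AS3. For nonnegative $f$ and $h$,*
$$\mathrm E\big[\hat z\,f(X_S^1)\,h(\hat z)\big]=z\int\pi(dx)\,f(x)\,\mathrm E_x^\leftarrow h(\hat z).$$

*Proof.* By symmetry of the labels, the left side is $N^S$ times its restriction to the event that every ancestor of $X_S^1$ has label $1$. On that event, the particles with label $1$ contribute the factor
$$\mu_0(dx_0)\prod_{s=1}^S\frac{w_s(x_{s-1})}{N\hat w_s}K_s^t(x_{s-1},dx_s)$$
to the joint law. The other particles contribute the same factors as in a backward run. Multiplication by $N^S\hat z$ clears the denominators. Using $w_s\mu_{s-1}=(z_s/z_{s-1})\mu_s$ and reversibility for $s=1,\dots,S$ in turn, the displayed factor becomes $z\,\pi(dx_S)\prod_sK_s^t(x_s,dx_{s-1})$. ∎

For a threshold $c>0$ define two operations.

- **Propose.** Perform a forward run and accept $X_S^1$ with probability $\min(1,\hat z/c)$.
- **Test $x$.** Perform a backward run from $x$ and report heads with probability $\min(1,c/\hat z)$.

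Let $\psi(x)$ be the probability that the test at $x$ gives heads, and put $g=\pi(\psi)$. Let $\alpha$ be the probability that a proposal is accepted. Lemma 7 with $h(u)=\min(1,c/u)$ shows that an accepted proposal has law $\psi\pi/g$, and that
$$\alpha=\frac{\mathrm E\min(\hat z,c)}c,\qquad g=\frac{\mathrm E\min(\hat z,c)}z.\tag{7}$$

### 5.3 A branching chain

Let $P$ be a $\pi$-reversible kernel and let $b\in(0,1)$. Draw $x_0\sim\psi\pi/g$ and place a first individual at a draw from $P(x_0,\cdot)$. An individual at $x$ *splits* into two children with probability $b$. Otherwise it is a *leaf* with probability $\psi(x)$, and has one child with probability $1-\psi(x)$. Children are placed independently according to $P(x,\cdot)$.

If the process ends after $k$ splits, output the location of each split with probability $1/(k+2)$. With the remaining probability $2/(k+2)$, output nothing.

**Lemma 8.** *Suppose that $b\le0.3g$, and that $\|Pf\|\le(g/10)\|f\|$ in $L^2(\pi)$ whenever $\pi(f)=0$. Then the expected number of individuals is at most $7/g$, and*
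$$\Pr(\text{output}\in dx)=\frac{b}{3(1-b)g}\,\pi(dx).$$

*Proof.* The mean number of children at $x$ is $m(x)=1+b-(1-b)\psi(x)\le1.3$. We identify functions with multiplication operators. Writing $P=\pi+(P-\pi)$ gives
$$\|\sqrt m\,P\sqrt m\|\le\pi(m)+0.13g\le1-g/4 .$$
By reversibility, the mean measure of generation $i\ge0$ has density $(Pm)^iP\psi/g$ with respect to $\pi$. Since $\|P\psi\|\le1.1g$, the expected number of individuals is at most
$$1+1.3\cdot1.1\sum_{i\ge1}(1-g/4)^{i-1}\le7/g.$$
In the same way $\sum_i\pi((Pm)^i1)<\infty$. So the process started from an individual at $x$ is almost surely finite for $\pi$-almost every $x$.

For that process and $y\in[0,1]$, put $u_y(x)=\mathrm E_x[y^{\#\text{leaves}};\text{ finite}]$ and $v_y=Pu_y$. Then $v_0=0$ and $v_1=1$ almost everywhere, and
$$u_y=b\,v_y^2+(1-b)\big(y\psi+(1-\psi)v_y\big).$$
For $y<1$, the derivative $v_y'=\partial_yv_y$ is bounded by $(1-y)^{-2}$. It satisfies
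$$v_y'=Pm_yv_y'+(1-b)P\psi,\qquad m_y=2bv_y+(1-b)(1-\psi)\le m .$$
On iterating, the remainder tends to zero in $L^1(\pi)$, so
$$v_y'=(1-b)\sum_{i\ge0}(Pm_y)^iP\psi.\tag{8}$$

Now take $f\ge0$ and compute $\mathrm E\big[y^{\#\text{leaves}}\sum_{\text{splits }x}f(x)\big]$ by following the line of descent to each split. An ancestor on this line either has one child, or splits. If it splits, there are two choices of the child that continues the line, and the other child contributes $v_y$. Each ancestor therefore contributes a factor $m_y$. The final split contributes $b\,v_y^2f$. By reversibility and (8),
$$\mathrm E\Big[y^{\#\text{leaves}}\sum_{\text{splits }x}f(x)\Big]=\frac bg\,\pi\Big(fv_y^2\sum_{i\ge0}(Pm_y)^iP\psi\Big)=\frac b{(1-b)g}\,\pi\big(fv_y^2v_y'\big).$$

Integrate over $y\in[0,1]$. A tree with $k$ splits has $k+1$ leaves and $\int_0^1y^{k+1}dy=1/(k+2)$, so the left side becomes the expected value of $f$ at the output, counted as zero when there is none. On the right, $\int_0^1v_y^2v_y'\,dy=1/3$. ∎

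### 5.4 The sampler

The number $g$ is unknown, so we cannot choose $b$ numerically. Instead we construct a coin whose probability is certain to lie in the range that Lemma 8 requires.

*Proof of Theorem 2.* It suffices to treat $n=1$ and repeat independently. Let $P=K_S^\ell$ with $\ell=\lceil\rho^{-1}\log(10\gamma^S)\rceil$.

Fix $c\in[Z^{-S},W^S]$. Since $\hat z\le W^S$, we have $\min(\hat z,c)\ge\hat zc/W^S$, and (7) gives $g\ge\gamma^{-S}$. Thus $P$ satisfies the hypothesis of Lemma 8.

Define a coin as follows. Propose, move the proposed point by $P$, and test the result. Report heads if the proposal was accepted and the test gives heads. This happens with probability $q=\alpha\,\pi(\psi P\psi)/g$. As $|\pi(\psi P\psi)-g^2|\le(g/10)\operatorname{Var}_\pi(\psi)\le g^2/10$,
$$0.9\,\alpha g\le q\le1.1\,\alpha g .$$
Two additional fair flips give a coin of probability $b=q/4\le0.3g$.

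The sampler repeats the following attempt, using fresh randomness for every operation, until there is an output.

1. Perform a forward run and set $c=\max(\hat z,Z^{-S})$.
2. Flip the $q$-coin. On tails, abandon the attempt.
3. Propose. If the proposal is rejected, abandon the attempt.
4. Run the procedure of Section 5.3, with the accepted point as $x_0$. Use the $b$-coin to decide splits and the test to decide leaves.

By Lemma 8, given $c$, an attempt outputs a point in $dx$ with probability
$$\frac{q\alpha b}{3(1-b)g}\,\pi(dx).$$
The coefficient does not depend on $x$, so the output has law exactly $\pi$.

The coefficient is at least $\alpha^3g/15$. By (6) and $Z^{-S}\le z$, we have $c\in[z/2,3z/2]$ with probability at least $1/2$. For such $c$, (6) gives $\mathrm E\min(\hat z,c)\ge z/4$, so $\alpha\ge1/6$ and $g\ge1/4$. An attempt therefore succeeds with probability at least a universal constant.

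Step 4 is reached with probability at most $1.1g$. Whatever the value of $c$, an attempt thus creates at most $7.7$ individuals on average. It uses $O(1)$ runs and $O(1)$ applications of $P$ in expectation. A run has work at most $N(1+\rho St)$, and an application of $P$ has work $\rho\ell$. Both are $O(S(1+V)\log(2\gamma))$, and Wald's identity completes the proof. ∎

## 6 Exact SMC with geometric mixtures

Let $h$ be an unnormalized density of $\pi$ with respect to $\mu_0$. A geometric mixture path has $\mu_s\propto h^{\beta_s}\mu_0$, where $0=\beta_0<\dots<\beta_S=1$. Corollary 2.1 concerned a worst-case path. We now show that the quadratic cost arises on every temperature ladder whose neighbouring distributions are not nearly identical.

**Corollary 9.** *Suppose a geometric mixture path has $\|\mu_s-\mu_{s-1}\|_{\rm TV}\ge\eta>0$ for all $s$. There is $c>0$, depending only on $\eta$, such that in the setting of Theorem 1,*
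$$e^{-cS}D+\rho T\ge c\,nS^2 .$$

So a sampler must make order $nS^2/\rho$ transitions unless it makes exponentially many initial draws. Under AS1, Theorem 2 matches this up to a factor depending only on $\eta$ and $\gamma$.

*Proof.* Let $A_s=\{r_s\ge1\}$, so that $\mu_s(A_s)\ge\mu_{s-1}(A_s)+\eta$. This is the set where $\log h\ge(\log z_s-\log z_{s-1})/(\beta_s-\beta_{s-1})$. Convexity of $\beta\mapsto\log\mu_0(h^\beta)$ gives $A_1\supset\dots\supset A_S$.

For $s\le j$, the density $d\mu_j/d\mu_s$ is nondecreasing in $h$. Hence, if no value of $h$ on $E$ exceeds any value of $h$ on $E'$,
$$\mu_s(E')\mu_j(E)\le\mu_s(E)\mu_j(E').\tag{9}$$
In particular, $\mu_s(A_i)$ is nondecreasing in $s$.

Put $k=\lceil2/\eta\rceil$. Take $1\le i\le S-k$ and let $E=A_i\setminus A_{i+k}$. For $i<j\le i+k$,
$$\mu_j(A_i)\ge\mu_j(A_j)\ge\mu_{j-1}(A_i)-\mu_{j-1}(E)+\eta .$$
Summing over $j$ shows that $\mu_j(E)\ge\eta/2$ for some $j\in[i,i+k]$. Apply (9) with this $j$ to the pairs $(E,A_{i+k})$ and $(A_i^c,E)$. This gives
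$$\mu_s(A_i)\ge(1+\eta/2)\,\mu_s(A_{i+k})\quad(s\le i),\qquad \mu_s(A_{i+k}^c)\ge(1+\eta/2)\,\mu_s(A_i^c)\quad(s\ge i+k).$$
Iterating, $\operatorname{Var}_s(\mathbf 1_{A_i})\le C_1e^{-c_1|i-s|}$ for all $i$ and $s$, with constants depending only on $\eta$.

Let $F=\sum_{i>S/2}\mathbf 1_{A_i}$. The triangle inequality gives $\operatorname{Var}_s(F)\le C_2$ for all $s$, and $\operatorname{Var}_0(F)\le C_2e^{-c_1S/2}$. Monotonicity gives $\pi(F)-\mu_0(F)\ge\eta S/2$. Now apply (1). ∎

The results can also be expressed in terms of $\Gamma$, as in [1]. Suppose $h>0$ and $e\le\Gamma<\infty$, and scale $h$ to have essential supremum one. Choosing the $\beta_s$ so that all ratios $z_{s-1}/z_s$ are equal gives a ladder with $S=\lceil\log\Gamma\rceil$ and $\gamma\le e$. The approximate bounds of [1] are then nearly linear in $\log\Gamma$. An exact sample takes work $O(\log^2\Gamma)$ with reversible kernels, and can take work $\Gamma$ without reversibility.

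## 7 Exact SMC on product measures

In high dimensions, AS1 typically forces neighbouring distributions to be very close, so Corollary 9 says little. Theorems 1 and 2 still match.

Let $\nu\ne\pi_1$ be fixed distributions with $h=d\pi_1/d\nu$ and $|\log h|\le M$. Consider the geometric mixture from $\nu^{\otimes d}$ to $\pi_1^{\otimes d}$, with $S=d$ and $\beta_s=s/d$. Then $\gamma\le e^{2M}$.

The function $G(\beta)=\log\nu(h^\beta)$ has $G''\le M^2$. With $\beta=\beta_{s-1}$,
$$\log\mu_{s-1}(r_s^2)=d\big[G(\beta+2/d)-2G(\beta+1/d)+G(\beta)\big]\le M^2/d .$$
So $V\le e^{M^2}$, and Theorem 2 gives $\mathcal W=O(nd)$.

Conversely, take $F(x)=\sum_i\log h(x_i)$. Then $\operatorname{Var}_s(F)\le dM^2$ and $\pi(F)-\mu_0(F)=dJ$, where $J=\pi_1(\log h)-\nu(\log h)>0$. Hence $\Lambda^2\ge dJ^2/M^2$, and the optimal work is $\Theta(nd)$.

### 7.1 Example: spherical Gaussian

Let $\mu_0=N(0,I_d)$ and $\pi=N(0,\phi^{-1}I_d)$, with $\phi\ge e$. Use the precisions $\phi^{s/S}$, where $S=\lceil d\log\phi\rceil$, and put $u=\phi^{1/S}\le e^{1/d}$. Then $\gamma=u^{d/2}\le\sqrt e$ and
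$$\mu_{s-1}(r_s^2)=\Big(1+\frac{(u-1)^2}{2u-1}\Big)^{d/2}\le e^{2/d}.$$
Thus $V=O(\log\phi)$, and Theorem 2 gives $\mathcal W=O(nd\log^2\phi)$.

For the lower bound take $F(x)=-\log|x|^2$. Under any centered spherical Gaussian, its variance is $\sum_{k\ge0}(k+d/2)^{-2}\le6/d$. Also $\pi(F)-\mu_0(F)=\log\phi$. Therefore $\Lambda^2\ge d\log^2\phi/6$ for every ladder of precisions, and the optimal work is
$$\Theta(nd\log^2\phi).$$
No choice of temperatures improves on this order. In contrast, a ladder with $O(\sqrt d\log\phi)$ steps already has the bounded $\chi^2$ distances required by the approximate bounds of [2, 3].

## 8 Conclusion

The exact independent particles used in the analysis of SMC can be computed from the ingredients of SMC when the kernels are reversible. Doing so raises the cost per particle from nearly linear to quadratic in the length of the path. No generic algorithm avoids this increase or shares it between particles. For non-reversible kernels, the difference between warm-start and worst-case mixing becomes the difference between exponential and polynomial cost.

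The lower bounds concern generic samplers, and do not constrain algorithms that use transition densities, monotonicity or geometry. The constant in Theorem 2 is large and has not been optimized. A factor $\log\gamma$ remains in Corollary 2.1, and a factor $\log(\gamma S)$ separates Proposition 4 from the lower bound. We also leave open whether, for fixed $\gamma$, work of order $S+\Lambda^2$ per sample can be attained on every path.

## Appendix: Kernels that mix from every point

The construction combines the rejection filter of [13] with division of coins as in [20]. It uses two known procedures.

- *Two-coin algorithm* [23]. Given coins of probabilities $a$ and $a'$, repeatedly flip one chosen at random until heads appears. The last coin flipped is the first one with probability $a/(a+a')$. This takes $2/(a+a')$ flips on average.
- *Linear Bernoulli factory* [21]. Given $C>1$, $\epsilon\in(0,1)$ and a coin of unknown probability $p$ with $Cp\le1-\epsilon$, one can flip a $Cp$-coin using at most $9.5\,C/\epsilon$ flips on average.

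*Proof of Proposition 4.* Take $n=1$, $\epsilon=1/(4S)$ and $t=\lceil\rho^{-1}\log(40\gamma S)\rceil$. For $1\le s<S$ put
$$p_s(x)=K_s^tw_{s+1}(x)/W,\qquad \bar p_s=\mu_s(p_s)\ge1/\gamma .$$
A $p_s(x)$-coin costs $t$ transitions. By AS4, $|p_s(x)/\bar p_s-1|\le\epsilon/10$ for all $x$. Draw a reference state $x'\sim\mu_0$ and condition on it.

We first build a coin of probability $(1-\epsilon)p_s(x)/p_s(x')$. The two-coin algorithm gives a coin of probability $r=p_s(x)/(p_s(x)+p_s(x'))$ in $O(\gamma t)$ transitions. Since $r\le(1+\epsilon/10)/2$, we have $(2-\epsilon)r\le1-0.4\epsilon$. The linear factory thus gives a coin of probability $1-(2-\epsilon)r$ from $O(S)$ flips of the $r$-coin.

Apply the two-coin algorithm to the probabilities $(1-\epsilon)r$ and $1-(2-\epsilon)r$, whose sum is $1-r\ge0.4$. The resulting coin has probability $(1-\epsilon)r/(1-r)$, as required, and costs $O(\gamma St)$ transitions.

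An attempt draws from $\mu_1$ by rejection sampling, using at most $\gamma$ initial draws on average. Given the current state $x\sim\mu_s$, with $s<S$, it flips the coin just built and restarts on tails. On heads, it draws $y\sim K_s^t(x,\cdot)$ repeatedly until one is accepted with probability $w_{s+1}(y)/W$, and continues from $y$. The probability of continuing from a point in $dy$ is
$$\int\mu_s(dx)\,\frac{(1-\epsilon)p_s(x)}{p_s(x')}\cdot\frac{K_s^t(x,dy)\,w_{s+1}(y)}{Wp_s(x)}=\frac{(1-\epsilon)\bar p_s}{p_s(x')}\,\mu_{s+1}(dy).$$
By induction, a completed attempt has law $\pi$. Each coefficient is at least $1-1/(2S)$, so an attempt is completed with probability at least $1/2$. It uses $O(\gamma S^2t)$ transitions on average. ∎
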